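\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{construction}[theorem]{Construction}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}}
\DeclareMathOperator{\err}{err}

\title{Optimal polyhedral hierarchies for polynomial optimization on spheres.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how many facets a polyhedral cone needs in order to approximate, from inside, the cone of nonnegative forms of degree $2k$ in $n$ variables. For every rotation-invariant measure of error and every small enough $\eps$ the answer is $(1+\kappa/\eps)^{(n-1)/2}$, for an explicit $\kappa$, up to a factor polynomial in $n$ alone. The optimal cones are harmonic cones in the sense of Cristancho and Velasco, with their global cubature rules replaced by local ones. In fixed degree and with the same number of facets, this improves their membership threshold by a factor of order $n^3$ and gives an asymptotically exact constant. For two natural measures of error we find the trade-off between size and error at all superpolynomial sizes.
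\end{abstract}

\maketitle

\section{Introduction}

Let $f$ be a form of degree $2k$ in $n$ variables. Its minimum $f_{\min}$ on the unit sphere $S\subseteq\RR^n$ is hard to compute in general. A standard way to bound it from below is to replace the cone $P_{2k}$ of nonnegative forms by a simpler cone $A\subseteq P_{2k}$ and to compute
\[\beta_A(f):=\sup\{\lambda\in\RR: f-\lambda\|x\|^{2k}\in A\}\le f_{\min}.\]
When $A$ is polyhedral, $\beta_A$ is a minimum of linear functionals, one for each facet. Evaluating it requires no optimization, and its cost is governed by the number of facets.

Throughout, $n\ge3$ and $k\ge 1$, and $C$ denotes absolute constants which may change from line to line. Let $R_\ell$ be the space of forms of degree $\ell$, let $D_\ell:=\dim R_\ell$ and let $D:=D_{2k}$. We identify forms with functions on $S$, so that $\|x\|^{2k}$ is the constant $1$. The mean $\bar f$ and the $L^2$ norm $\|f\|$ refer to the uniform probability measure $\sigma$ on $S$. Each $f\in R_{2k}$ has a harmonic expansion $f=f_0+\dots+f_k$, where $f_j$ lies in the space $H_{2j}$ of spherical harmonics of degree $2j$. We put $d_j:=\dim H_{2j}$.

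The main theorem of Cristancho and Velasco, combined with their best kernel and their explicit cubature rule \cite[Theorem 1.4, Corollaries 1.5 and 2.3]{CV}, gives polyhedral cones $A_s\subseteq P_{2k}$ with more than $s^{n-1}$ facets such that
\begin{equation}\label{eq:CV}
f_{\min}>\tau_s\|f\|\ \Longrightarrow\ f\in A_s,\qquad \tau_s\le \sqrt{d_k}\,k^2n^2\,O(s^{-2}).
\end{equation}
The purpose of this article is to find the best statement of this kind that any polyhedral hierarchy can satisfy, and to construct hierarchies which attain it.

To state the results we need two notions: \emph{gauges} and \emph{local cubature sets}. A \emph{gauge} is a convex, positively homogeneous, $O(n)$-invariant function $\gamma:R_{2k}\to[0,\infty)$ which vanishes exactly on the constants. The \emph{error} $\err_\gamma(A)$ of a polyhedral cone $A\subseteq P_{2k}$ is the least $\eps$ such that
\[f_{\min}\ge\eps\,\gamma(f)\ \Longrightarrow\ f\in A.\]
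Equivalently, $f_{\min}-\beta_A(f)\le\eps\gamma(f)$ for all $f$. Let $N_\gamma(\eps)$ be the least number of facets of such a cone with error at most $\eps$. Let $E_\gamma(N)$ be the infimum of the errors of such cones with at most $N$ facets. The two main examples are
\[\gamma_1(f):=\bar f-f_{\min},\qquad \gamma_2(f):=\|f-\bar f\|,\]
for which we write $N_i$ and $E_i$. Both are at most $\|f\|$ when $f\ge0$, so an error bound in either one implies a statement of the form \eqref{eq:CV}.

For $x\in S$ and $0<v<1$ consider the slice of the unit ball
\[B(x,v):=\{y\in\RR^n:\|y\|\le1,\ \langle x,y\rangle=\sqrt{1-v}\},\]
an $(n-1)$-dimensional disc of radius $\sqrt v$. A finite set $X\subseteq S$ is a \emph{local cubature set of degree $\ell$ and width $v$} if it has the following property for every $x\in S$. The points where the rays through $X$ meet $B(x,v)$ can be given nonnegative weights which reproduce the mean over $B(x,v)$ of every polynomial of degree at most $\ell$. We put
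\[Q_X:=\{F\in R_{2k}:F\ge0\text{ on }X\},\qquad
\Gamma_vF(x):=\frac{\int_{B(x,v)}F(y)\,dy}{\int_{B(x,v)}\|y\|^{2k}\,dy}.\]
Our first result says that local cubature sets need not be much larger than coverings of $S$ by caps of the same width.

\begin{theorem}\label{thm:local}
For all $\ell\ge1$ and $0<v<1$ there is a local cubature set $X$ of degree $\ell$ and width $v$ with
\[|X|\le D_\ell^{\,C}\,(1-v)^{-1}\,v^{-(n-1)/2}.\]
If $\ell=2k$, then $\Gamma_vF\ge0$ on $S$ for every $F\in Q_X$.
\end{theorem}

The operator $\Gamma_v$ is diagonal in the harmonic expansion (see Section~\ref{sec:hier}). We can therefore keep the shape of the cones of \cite{CV} without requiring that $X$ integrate a kernel exactly.

\begin{construction}[Harmonic cones]\label{con:cones}
Suppose given:
\begin{enumerate}
\item a finite set $X\subseteq S$, and
\item an operator $\Gamma f=\sum_j\lambda_jf_j$ with $\lambda_0=1$ and all $\lambda_j\neq0$, such that $\Gamma(Q_X)\subseteq P_{2k}$.
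\end{enumerate}
The associated \emph{harmonic cone} is $A:=\Gamma(Q_X)$. It has at most $|X|$ facets, and $\beta_A(f)=\min_{z\in X}\sum_jf_j(z)/\lambda_j$.
\end{construction}

Let $\Delta_S$ be the Laplacian of the sphere and put $\calL:=\Delta_S/(2(n-1))$. Then
\[\calL f=-\sum_jb_jf_j,\qquad b_j:=\frac{j(2j+n-2)}{n-1}.\]
The speed of convergence is governed by the largest value of $\calL f$ at a minimizer,
\[\kappa_\gamma:=\max\{\calL f(x):\ \gamma(f)\le1,\ x\in S,\ f(x)=f_{\min}\}.\]
Our main result is the following.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following statements hold for all $n\ge3$ and $k\ge1$.
\begin{enumerate}
\item For every gauge $\gamma$ there is $\eps_0>0$ such that, for $0<\eps\le\eps_0$,
\[n^{-C}\Big(1+\frac{\kappa_\gamma}{\eps}\Big)^{\frac{n-1}{2}}\le N_\gamma(\eps)\le n^{C}\Big(1+\frac{\kappa_\gamma}{\eps}\Big)^{\frac{n-1}{2}}.\]
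The upper bound is achieved by a harmonic cone.
\item For $\gamma_1$ and $\gamma_2$ one can take $\eps_0=1$, and the constants $\kappa_\gamma$ are
\[\kappa_1:=\frac{n}{n-1}\binom{n+k}{k-1},\qquad \kappa_2:=\Big(\sum_{j=1}^kd_jb_j^2\Big)^{1/2}.\]
\end{enumerate}
\end{theorem}

For $\gamma_1$ the formula remains valid at every accuracy, up to a factor polynomial in the number of coefficients of $f$.

\begin{theorem}\label{thm:all}
For all $n\ge3$, $k\ge1$ and $\eps>0$,
\[D^{-C}\Big(1+\frac{\kappa_1}{\eps}\Big)^{\frac{n-1}{2}}\le N_1(\eps)\le D^{C}\Big(1+\frac{\kappa_1}{\eps}\Big)^{\frac{n-1}{2}}.\]
The upper bound is achieved by a harmonic cone with $\beta_A(f)=(1+\eps)\min_Xf-\eps\bar f$.
\end{theorem}

The next Corollary gives the optimal rates of convergence.

\begin{corollary}\label{cor:rates}
Write $N=s^{n-1}$ with $s>1$ real.
\begin{enumerate}
\item If $i\in\{1,2\}$ and $s^2\ge C\kappa_i$, then, with an absolute implied constant,
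\[E_i(N)=\frac{\kappa_i}{s^2-1}\,\exp\Big(O\Big(\frac{\log n}{n}\Big)\Big).\]
\item If $k$ is fixed, $n\to\infty$ and $\log N/\log n\to\infty$, then
\[E_1(N)\sim\frac{n^{k-1}}{(k-1)!}\cdot\frac1{s^2-1},\qquad
E_2(N)\sim\frac{n^k}{\sqrt{(2k)!}}\Big((1-s^{-2})^{-k}-1\Big).\]
\end{enumerate}
\end{corollary}

In fixed degree the threshold in \eqref{eq:CV} has order $n^{k+2}/s^2$. With fewer facets, Corollary~\ref{cor:rates} gives order $n^{k-1}/s^2$ for $s\ge2$. For all $k\le n$ one has $\kappa_2=O(k\sqrt{d_k})$, which gains a factor of order $kn^2$ over \eqref{eq:CV}. Part of this gain could be obtained from smaller cubature rules of the usual kind. However, no choice of rule and kernel makes the bound of \cite{CV} optimal. Following \cite{CV}, define the \emph{Frobenius threshold} of a diagonal operator by $\tau(\Gamma):=(\sum_{j=0}^kd_j(1/\lambda_j-1)^2)^{1/2}$.

\begin{proposition}\label{prop:global}
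Let $\Gamma$ be convolution with an even polynomial of degree $2s$ which is nonnegative on $[-1,1]$, normalized so that $\lambda_0=1$. Let $X$ be the set of nodes of a positive cubature rule of degree $2(s+k)$ on $S$. If $\tau(\Gamma)\le\eps\le1$, then $\Gamma(Q_X)$ has at least $(e/2-o(1))^nN_2(\eps)$ facets as $n\to\infty$, uniformly in $k$, $s$ and $\eps$.
\end{proposition}

Sections~\ref{sec:cub} and~\ref{sec:harm} contain the tools, and Section~\ref{sec:hier} contains the constructions. In Section~\ref{sec:lower} we pass to the dual setting of outer approximations of the moment body, and prove the lower bounds there.

The results have three limitations. Our nodes come from random sampling, whereas those of \cite{CV} are explicit. The constant $C$ is large and we have not tried to reduce it. Finally, the lower bounds count facets, so they do not apply to linear programs with auxiliary variables.

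\subsection{Relationship with previous work.}
Cones of the form $\Gamma(Q_X)$, the Frobenius threshold and the resulting optimization-free bounds are due to Cristancho and Velasco \cite{CV}. They build on the averaging operators of Blekherman \cite{B}, the kernels of Fang and Fawzi \cite{FF}, and the use of cubature nodes for minimization in \cite{MPSV}.

The gauge $\gamma_1$ corresponds to the notion of approximation studied by Erg\"ur \cite{E}. Indeed, $\err_{\gamma_1}(A)\le\eps$ means that the base $\{\bar f=1\}$ of $A$, dilated by $1+\eps$ about the form $1$, contains the base of $P_{2k}$. He proved that $N_1(c^k-1)\ge a_0\exp(a_1n/(ck))$ for $c>1$ and absolute constants $a_0,a_1>0$ \cite[Theorem 1.2]{E}. For fixed $\eps$ and $k\ge2$, Theorem~\ref{thm:all} shows that the true order is $n^{(k-1)n/2}e^{O(n)}$, which is superexponential.

For quadratic forms, Aubrun and Szarek \cite[Proposition 10]{AS} obtained constant-factor approximations of size $e^{O(n)}$ from random nets. The idea that random points in a cap can reproduce the average over that cap comes from their work. The combination of a depth estimate with the $\eps$-net theorem, used in Section~\ref{sec:cub}, follows Nasz\'odi \cite{N}. See also \cite{E} and, for random cubature rules, \cite{HLO}.

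Norming meshes (see Vianello \cite{V}) bound $\min_Xf-f_{\min}$ by about $k^2\theta^2(f_{\max}-f_{\min})$, where $\theta$ is the covering radius of $X$. For the gauge $f_{\max}-f_{\min}$ we have $\kappa_\gamma=k^2$, by Bernstein's inequality and its Chebyshev extremal. So in that case the constant agrees with theirs, and Theorem~\ref{thm:main} adds the lower bound and an inner cone with one facet per node. Transferring the mesh estimate to $\gamma_1$ by the inequality $f_{\max}-f_{\min}\le D_k\gamma_1(f)$ of \cite{B} gives the constant $k^2D_k$. This exceeds $\kappa_1$ by the factor $k(n^2-1)/(n+k)$. For approximation by general linear programs see \cite{BN,F,G}.

\section{Local cubature formulas}\label{sec:cub}

For fixed $x$ and uniform $y\in S$, the variable $1-\langle x,y\rangle^2$ has density proportional to $u^{(n-3)/2}(1-u)^{-1/2}$ on $[0,1]$. The substitution $u=vu'$ gives
\begin{equation}\label{eq:cap}
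\sigma\{y:1-\langle x,y\rangle^2\le v\}\le v^{(n-1)/2}.
\end{equation}
Let $m(\theta)$ be the measure of a cap of angular radius $\theta$. The inequality $\sin(tr)\le t\sin r$ gives $m(t\theta)\le t^{n-1}m(\theta)$ for $t\ge1$ and $t\theta\le\pi$. We use two known results.

\begin{enumerate}
\item \emph{The $\eps$-net theorem} \cite{HW,BEHW}. Consider a semialgebraic family of sets of VC-dimension at most $\nu$ in a probability space, and let $0<\eta\le1$. Then some set of at most $C\nu\eta^{-1}\log(2/\eta)$ points meets every member of the family of measure at least $\eta$.
\item \emph{Economical coverings} \cite{BW}. For $0<\theta<\pi/2$, the sphere can be covered by at most $Cn\log n/m(\theta)$ caps of radius $\theta$. (For $n=3$ a maximal $\theta$-separated set of centers suffices.)
\end{enumerate}

\begin{lemma}\label{lem:depth}
If a polynomial $p$ of degree at most $\ell$ has negative mean on an $(n-1)$-dimensional disc, then $p<0$ on a fraction at least $1/(2D_\ell^3)$ of the disc.
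\end{lemma}

\begin{proof}
The uniform measure on the unit ball of $\RR^{n-1}$ is the image of the uniform measure on $S^n\subseteq\RR^{n+1}$ under a coordinate projection. So we may regard $p$ as a function on $S^n$. The polynomials of degree at most $\ell$ on $S^n$ form a rotation-invariant space of dimension $D'\le\binom{n+1+\ell}{\ell}\le D_\ell^3$. Its reproducing kernel equals $D'$ on the diagonal, so
\[\|p\|_\infty^2\le D'\|p\|_2^2\le D'\|p\|_\infty\|p\|_1.\]
Since the mean is negative, $\|p\|_1\le2\|p\|_\infty\Pr(p<0)$. The two inequalities give the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Write $v=\sin^2\theta$ and $c=\cos\theta>0$. Radial projection maps $B(x,v)$ onto the cap of radius $\theta$ about $x$. On $B(x,v)$, every polynomial of degree at most $\ell$ agrees with a form $p\in R_\ell$, whose sign is constant along rays. By Farkas' Lemma it therefore suffices to find a set $X$ which meets
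\[U(x,p):=\{z\in S:\langle x,z\rangle\ge c,\ p(z)<0\}\]
whenever $p\in R_\ell$ has negative mean on $B(x,v)$. These sets are intersections of members of two families of VC-dimension at most $n+1$ and $D_\ell$. Hence they form a family of VC-dimension at most $CD_\ell$ (see \cite{BEHW}).

The radial projection has Jacobian $c/\|y\|^n\ge c$ on $B(x,v)$. The area of $S$ is at most $2n$ times the volume of the unit ball of $\RR^{n-1}$. By Lemma~\ref{lem:depth}, each of the sets to be met satisfies
\[\sigma(U(x,p))\ge\eta:=\frac{c\,v^{(n-1)/2}}{4nD_\ell^3}.\]
If $\theta\ge1/(2n)$, then $\log(2/\eta)\le C(n\log n+\log D_\ell+1/c)$. Since $n\le D_\ell$, the $\eps$-net theorem gives the claimed size.

If $\theta<1/(2n)$, cover $S$ by at most $Cn\log n/m(n\theta)$ caps of radius $n\theta$, and enlarge each to radius $(n+1)\theta$. Every $U(x,p)$ lies in one of the enlarged caps. Their common measure $m'$ satisfies
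\[m'\le e\,m(n\theta)\qquad\text{and}\qquad m'\le(n+1)^{n-1}v^{(n-1)/2}.\]
Apply the $\eps$-net theorem inside each enlarged cap, with threshold $\eta/m'$. Here $c\ge1/2$, so $\log(2m'/\eta)\le C(n\log n+\log D_\ell)$. The union of these nets has at most $D_\ell^C/\eta$ points, as required.

Finally, let $\ell=2k$ and $F\in Q_X$. Then $F$ is nonnegative on the rays through $X$, so its mean on every $B(x,v)$ is nonnegative.
\end{proof}

\begin{remark}
By the probabilistic form of the $\eps$-net theorem \cite{BEHW}, a sample of $C\eta^{-1}(D_\ell\log(2/\eta)+\log(1/\delta))$ independent uniform points is a local cubature set with probability at least $1-\delta$. The covering step only removes a factor $\log(1/v)$.
\end{remark}

\section{Harmonic analysis on spheres}\label{sec:harm}

\subsection{Gegenbauer polynomials}
Let $\sigma_n$ be the law of one coordinate of a uniform point of $S$. Its density is proportional to $(1-t^2)^{(n-3)/2}$, and
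\begin{equation}\label{eq:shift}
(1-t^2)\,d\sigma_n=\tfrac{n-1}{n}\,d\sigma_{n+2}.
\end{equation}
Let $G_m$ be the orthogonal (Gegenbauer) polynomials of $\sigma_n$, normalized by $G_m(1)=1$. We have $|G_m|\le1$ on $[-1,1]$, $\int G_m^2d\sigma_n=1/\dim H_m$ and $G_m'(1)=m(m+n-2)/(n-1)$. The reproducing kernel of $H_{2j}$ is $d_jG_{2j}(\langle x,y\rangle)$. Hence
\begin{equation}\label{eq:comp}
|f_j(x)|\le\sqrt{d_j}\,\|f_j\|,\qquad\text{and}\qquad |f_j(x)|\le d_j\bar f\ \text{ if }f\ge0.
\end{equation}

Define polynomials $J_j$ of degree $j$ by $J_j(1-t^2)=G_{2j}(t)$. The \emph{profile} of $f\in R_{2k}$ at $x\in S$ is the mean $\phi(v)$ of $f$ over $\{y\in S:1-\langle x,y\rangle^2=v\}$. By the Funk--Hecke formula,
\begin{equation}\label{eq:profile}
\phi(v)=\sum_jf_j(x)J_j(v),\qquad \phi(0)=f(x),\qquad\phi'(0)=\calL f(x).
\end{equation}
Moreover $\bar\phi:=\int\phi(1-t^2)\,d\sigma_n$ equals $\bar f$. Conversely, any polynomial $\phi$ of degree at most $k$ is the profile at $x$ of the form $\phi^x(y):=\phi(1-\langle x,y\rangle^2)$ in $R_{2k}$.

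The estimates in the next Lemma are classical. Part (2) uses Sonine's method, and the first bound in (3) appears in \cite{EL}.

\begin{lemma}\label{lem:geg}
The following statements hold for $j,m\ge1$.
\begin{enumerate}
\item For $0\le v\le1$ we have $1-b_jv\le J_j(v)\le1-b_jv+\frac12b_j^2v^2$.
\item If $w:=b_jv_0\in[0,1]$ and $v_0\le v\le1$, then $1-J_j(v)\ge w\big(1-w-\frac1{n-1}\big)$.
\item Every zero $t$ of $G_m$ satisfies $1-t^2\ge\big(\frac{n-2}{n-2+2m}\big)^2$. If $m$ is even, it also satisfies $t^2\ge\frac{2}{m(m+n-2)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) We have $J_j(v)={}_2F_1(-j,j+\frac{n-2}2;\frac{n-1}2;v)$. This is a multiple of the Jacobi polynomial in $1-2v$ with parameters $(\frac{n-3}2,-\frac12)$. Its derivatives are multiples of Jacobi polynomials with parameters $\alpha\ge\beta\ge-\frac12$, so their absolute values on $[0,1]$ are largest at $v=0$ \cite[Theorem 7.32.1]{Sz}. The series gives $J_j'(0)=-b_j$ and $0\le J_j''(0)\le b_j^2$. Now apply Taylor's formula.

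(2) The function $g(r)=G_m(\cos r)$ satisfies
\[g''+(n-2)\cot r\,g'+\Lambda g=0,\qquad\Lambda=m(m+n-2).\]
Hence $g^2+g'^2/\Lambda$ is nonincreasing on $[0,\pi/2]$. Take $m=2j$, so that $\Lambda=2(n-1)b_j$. At the point where $\sin^2r=v_0$, part (1) gives $g^2\le1-2w+2w^2$, and $|J_j'|\le b_j$ gives $g'^2/\Lambda\le2w/(n-1)$. So $J_j(v)^2\le1-2w(1-w-\frac1{n-1})$ for $v\ge v_0$. Conclude with $\sqrt{1-2a}\le1-a$.

(3) The function $z=-g'/g$ vanishes at $0$ and tends to $+\infty$ at the first zero of $g$. It satisfies $z'=z^2-(n-2)z\cot r+\Lambda$. At the first point where $z=\sqrt\Lambda$ we have $z'\ge0$, so $(n-2)\cot r\le2\sqrt\Lambda$. This says that $\sin r\ge(n-2)/(n-2+2m)$, and proves the first bound. For even $m$ the differential equation gives $G_m''(0)=-\Lambda G_m(0)$. So the sum of $t^{-2}$ over the positive zeros is $\Lambda/2$, which proves the second bound.
\end{proof}

\subsection{An application of reproducing kernels}
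Let $W_r$ be the space of univariate polynomials of degree at most $r$ with the parity of $r$.

\begin{lemma}\label{lem:chris}
For $p\in W_k$ and $q\in W_{k-1}$,
\[p(1)^2\le D_k\!\int p^2d\sigma_n,\qquad p'(1)^2\le b_k^2D_k\!\int p^2d\sigma_n,\qquad q(1)^2\le\kappa_1\!\int(1-t^2)q^2d\sigma_n.\]
The last inequality is an equality for some $q_*\in W_{k-1}$ with $|q_*|\le q_*(1)=1$ on $[-1,1]$.
\end{lemma}

\begin{proof}
The polynomials $\sqrt{\dim H_m}\,G_m$ with $m=k,k-2,\dots$ form an orthonormal basis of $W_k$, and these dimensions add up to $D_k$. Also $0\le G_m'(1)\le b_k$. The first two inequalities follow by Cauchy--Schwarz. Equality holds in the first for $\sum_m\dim H_m\,G_m$, whose absolute value is largest at $1$. For the rest, apply the first inequality with $(n+2,k-1)$ in place of $(n,k)$ and use \eqref{eq:shift}.
\end{proof}

We will use the Markov--Luk\'acs Theorem \cite[Theorem 1.21.1]{Sz}. Let $\iota\in\{0,1\}$ have the parity of $k-1$. Every polynomial of degree at most $k$ which is nonnegative on $[v_0,v_1]$ can be written as
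\begin{equation}\label{eq:ML}
(v_1-v)^{1-\iota}\,p(v)^2+(v-v_0)(v_1-v)^{\iota}\,q(v)^2,
\end{equation}
with both summands of degree at most $k$. Taking the interval $[0,1]$, we see that the profile of a nonnegative form has a representation
\begin{equation}\label{eq:ML2}
\phi(1-t^2)=p(t)^2+(1-t^2)q(t)^2,\qquad p\in W_k,\ q\in W_{k-1}.
\end{equation}
Then $\phi(0)=p(1)^2$ and $\phi'(0)=q(1)^2-p(1)p'(1)$. In particular, Lemma~\ref{lem:chris} gives Blekherman's inequality \cite{B}
\begin{equation}\label{eq:sup}
\|f\|_\infty\le D_k\bar f\qquad\text{for }f\in P_{2k}.
\end{equation}

\begin{lemma}\label{lem:kappa}
We have $\kappa_{\gamma_i}=\kappa_i$ for $i=1,2$. Furthermore,
\[\kappa_1\ge\frac{b_kD_k}{3n}\ge\frac{b_k\sqrt D}{3n},\qquad \kappa_2\ge\frac{b_k\sqrt D}{3n},\qquad \kappa_2\ge b_k\sqrt{d_k}\ge\frac{nb_k}2\ge\frac n2.\]
\end{lemma}

\begin{proof}
Suppose $f(x)=f_{\min}=0$. Then $p(1)=0$ in \eqref{eq:ML2}, so $\calL f(x)=q(1)^2\le\kappa_1\bar f$. Equality holds for $p=0$ and $q=q_*$. Next, \eqref{eq:comp} and Cauchy--Schwarz give $\calL f(x)\le\kappa_2\gamma_2(f)$. Equality holds for $f=\phi_*^x$, where
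\begin{equation}\label{eq:phistar}
\phi_*:=\sum_jd_jb_j(1-J_j).
\end{equation}
Indeed $\phi_*\ge0$ on $[0,1]$, $\phi_*(0)=0$, $\phi_*'(0)=\kappa_2^2$ and $\gamma_2(\phi_*^x)=\kappa_2$.

The bound on $\kappa_1$ follows from $\kappa_1=D_k\,k(n+k)/(n^2-1)$ and $D\le D_k^2$. The $d_j$ are nondecreasing, so $\sum_{j\ge k/2}d_j\ge D/2$. Since $b_j\ge b_k/4$ for $j\ge k/2$, we get $\kappa_2\ge b_k\sqrt D/6$. Finally $d_k\ge d_1\ge n^2/2$ and $b_k\ge1$.
\end{proof}

\section{Local harmonic hierarchies}\label{sec:hier}

In this section we prove the upper bounds. Decompose $B(x,v)$ into spheres about its center. This shows that $\Gamma_vf(x)=\int\phi\,d\pi_v$, where $\phi$ is the profile of $f$ at $x$ and $\pi_v$ is a probability measure on $[0,v]$ independent of $f$ and $x$. By \eqref{eq:profile}, $\Gamma_v$ is diagonal with eigenvalues $\mu_j:=\int J_j\,d\pi_v$. Let $\bar v\le v$ be the mean of $\pi_v$. Lemma~\ref{lem:geg}(1) gives
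\begin{equation}\label{eq:eig}
1-b_j\bar v\le\mu_j\le\min\big(1,\ 1-b_j\bar v+\tfrac12b_j^2v^2\big).
\end{equation}

\subsection{Optimization-free lower bounds}
Part (1) of the next Lemma is the argument of \cite[Lemma 4.2]{CV}.

\begin{lemma}\label{lem:errors}
The following statements hold.
\begin{enumerate}
\item Every harmonic cone $A=\Gamma(Q_X)$ satisfies $\err_{\gamma_2}(A)\le\tau(\Gamma)$.
\item Suppose that $F+\eps\bar F\ge0$ on $S$ for all $F\in Q_X$. Then the eigenvalues $\lambda_1=\dots=\lambda_k=1/(1+\eps)$ define a harmonic cone $A$ with $\beta_A(f)=(1+\eps)\min_Xf-\eps\bar f$ and $\err_{\gamma_1}(A)\le\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), \eqref{eq:comp} and Cauchy--Schwarz give $\|\Gamma^{-1}f-f\|_\infty\le\tau(\Gamma)\gamma_2(f)$. In (2) we have $\Gamma F=(F+\eps\bar F)/(1+\eps)$, and $\Gamma^{-1}f=(1+\eps)f-\eps\bar f\ge f_{\min}-\eps\gamma_1(f)$.
\end{proof}

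\subsection{Kernel selection}
To prove the upper bound in Theorem~\ref{thm:all} we write $F(x)+\eps\bar F$ as a nonnegative combination of means over parallel slices of the ball, none of which is small.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:all}]
For $F\in R_{2k}$ and $x\in S$, let $\Psi(v)$ be the mean of $F$ on $B(x,v)$. It is a linear combination of the polynomials $v^i(1-v)^{k-i}$, and $\Psi(0)=F(x)$. A coordinate of a uniform point of the unit ball has law $\sigma_{n+2}$, and the mean of $F$ on the ball is $\frac n{n+2k}\bar F$. Therefore
\[F(x)+\eps\bar F=L(\Psi),\qquad\text{where}\quad L(\Psi):=\Psi(0)+\eps\,\frac{n+2k}{n}\int\Psi(1-t^2)\,d\sigma_{n+2}.\]
Put
\[\zeta:=\Big(\frac n{n+4k}\Big)^2,\qquad v_0:=\frac{\zeta}{1+\kappa_1/\eps},\qquad v_1:=1-\frac1{nk(2k+n)}.\]
We claim that $L$ is nonnegative on every polynomial of degree at most $k$ which is nonnegative on $[v_0,v_1]$.

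The integral in $L$ can be computed by the Gauss rule of $\sigma_{n+2}$ with $2k$ nodes. By Lemma~\ref{lem:geg}(3) in dimension $n+2$, at each node the value $v=1-t^2$ satisfies $v\ge\zeta$ and $1-v\ge1/(k(2k+n))$. Hence at each node
\[v-v_0\ge(1-v_0/\zeta)\,v>0,\qquad v_1-v\ge(1-\tfrac1n)(1-v)>0.\]
The first summand of \eqref{eq:ML} is nonnegative at $0$ and at the nodes, so $L$ is nonnegative on it. For the second summand put $\tilde q(t):=t^\iota q(1-t^2)\in W_{k-1}$. The value of $L$ on that summand is at least
\begin{equation}\label{eq:second}
-v_0\,\tilde q(1)^2+\eps\Big(1-\frac{v_0}{\zeta}\Big)\Big(1-\frac1n\Big)\int(1-t^2)\tilde q^2\,d\sigma_{n+2}.
\end{equation}
Let $\kappa_1^+$ be the constant $\kappa_1$ in dimension $n+2$. Then
\[\frac{\kappa_1^+}{1-1/n}=\kappa_1\,\frac{(n+k+1)(n+k+2)}{(n+1)(n+3)}\le\frac{\kappa_1}{\zeta}.\]
By Lemma~\ref{lem:chris} in dimension $n+2$, the quantity \eqref{eq:second} is at least
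\[\tilde q(1)^2\big(-v_0+\eps(\zeta-v_0)/\kappa_1\big)=0.\]
This proves the claim.

By duality and Carath\'eodory's Theorem, $L$ is a nonnegative combination of evaluations at $k+1$ or fewer points $u_i\in[v_0,v_1]$. These points do not depend on $F$ or $x$. Let $X$ be a union of local cubature sets of degree $2k$ and widths $u_i$. If $F\in Q_X$, then $\Psi(u_i)\ge0$ for all $i$, so $F(x)+\eps\bar F\ge0$. Thus Lemma~\ref{lem:errors}(2) applies. By Theorem~\ref{thm:local} we can arrange that
\[|X|\le(k+1)\,D^C\,nk(2k+n)\,\zeta^{-(n-1)/2}\,(1+\kappa_1/\eps)^{(n-1)/2}.\]
Finally $n,k\le D$, and $\zeta^{-(n-1)/2}=(1+4k/n)^{n-1}\le D^2$ because $D=\prod_{i=1}^{n-1}(1+2k/i)$.
\end{proof}

\subsection{Cubature of bounded degree}
To replace the factor $D^C$ by $n^C$ we use local cubature sets whose degree does not grow with $k$. The resulting defect is absorbed by adding a small constant to the kernel.

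\begin{lemma}\label{lem:trunc}
Suppose that $v>0$ and that $w:=b_kv$ satisfies $8nw\le D^{-1/4}$. Then there is a harmonic cone $\Gamma(Q_X)$ with $|X|\le n^Cv^{-(n-1)/2}$ such that
\[\Gamma^{-1}f=f-\bar v\,\calL f+\sum_{j\ge1}r_jf_j,\qquad |r_j|\le3w^2.\]
\end{lemma}

\begin{proof}
Note that $v\le w\le1/24$. Let $X$ be a local cubature set of degree $20$ and width $v$ given by Theorem~\ref{thm:local}. It has the stated size.

The disc $B(x,v)$ is a multiple of $\{x+u:u\perp x,\ \|u\|\le\rho\}$, where $\rho^2=v/(1-v)$. Since $b_k\ge2k^2/n$, we have $(2k\rho)^2\le8k^2v\le4nw\le1$. Put $\delta:=(4nw)^{10}$. By the hypothesis and $D\ge n^2/2$,
\[4D\delta\le4D\,(4nw)^2\,2^{-8}D^{-2}\le w^2.\]

Let $F\in Q_X$. By Banach's Theorem \cite{Ban}, the symmetric multilinear form associated with $F$ has norm $\|F\|_\infty$. So the part of $F(x+u)$ of degree $i$ in $u$ is bounded by $(2k\rho)^i\|F\|_\infty/i!$. Hence, for $\|u\|\le\rho$, the function $F(x+u)$ differs from its Taylor polynomial of degree $20$ by at most $\frac12\delta\|F\|_\infty$. The local rule is exact for that polynomial, and its weights are nonnegative and add up to $1$. Therefore the mean of $F(x+u)$ is at least $-\delta\|F\|_\infty$. The mean of $\|x+u\|^{2k}$ is at least $1$, so
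\[g:=\Gamma_vF+\delta\|F\|_\infty\ge0\quad\text{on }S.\]

By \eqref{eq:eig} we have $\mu_j\ge1/2$. Thus \eqref{eq:comp} gives $|F_j|\le2d_j\bar g$ for $j\ge1$. Also $|\bar F|\le\bar g+\delta\|F\|_\infty$. Adding these bounds,
\[\|F\|_\infty\le(2D-1)\bar g+\delta\|F\|_\infty=(2D-1)\bar F+2D\delta\|F\|_\infty.\]
Since $2D\delta\le1/2$, it follows that $\|F\|_\infty\le4D\bar F$, and so $\Gamma_vF+w^2\bar F\ge0$.

The operator $\Gamma F:=(\Gamma_vF+w^2\bar F)/(1+w^2)$ therefore defines a harmonic cone, with $1/\lambda_j=(1+w^2)/\mu_j$ for $j\ge1$. By \eqref{eq:eig},
\[1+b_j\bar v-\tfrac12w^2\le2-\mu_j\le\frac1{\lambda_j}\le\frac{1+w^2}{1-b_j\bar v}\le1+b_j\bar v+3w^2.\qedhere\]
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
(1) Put $v:=\eps/((1+\frac1n)\kappa_\gamma)$. For small $\eps$, Lemma~\ref{lem:trunc} gives a harmonic cone of the required size. The set $K:=\{f:f_{\min}=0,\ \gamma(f)\le1\}$ is compact. By compactness of $K\times S$ there is $\eta>0$ such that $\calL f(z)\le(1+\frac1{2n})\kappa_\gamma$ whenever $f\in K$ and $f(z)\le\eta$. Uniformly on $K$ we have $\Gamma^{-1}f=f-\bar v\calL f+O(v^2)$ as $v\to0$. So for small $v$, $\Gamma^{-1}f(z)$ is positive where $f(z)>\eta$, and is at least $-(1+\frac1n)\kappa_\gamma v=-\eps$ elsewhere. Hence the error is at most $\eps$.

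(2) The constants were computed in Lemma~\ref{lem:kappa}. Let $\eps\le1$, and suppose first that $D<n^{24}$. For $\gamma_1$ the claim follows from the upper bound in Theorem~\ref{thm:all}. For $\gamma_2$ define $v$ by $1/v=\kappa_2/\eps+b_k$. By Lemma~\ref{lem:kappa}, $2\le1/v\le(1+\frac2n)\kappa_2/\eps$. By \eqref{eq:eig}, $\tau(\Gamma_v)\le\kappa_2v/(1-b_kv)=\eps$. So Theorem~\ref{thm:local} with $\ell=2k$ and Lemma~\ref{lem:errors}(1) give the claim.

Now suppose that $D\ge n^{24}$, and put $v:=\eps/((1+\frac1n)\kappa_i)$. Lemma~\ref{lem:kappa} gives $w=b_kv\le3n/\sqrt D$, so $8nw\le24n^2D^{-1/2}\le D^{-1/4}$. Let $\Gamma$ and $X$ be as in Lemma~\ref{lem:trunc}. The set $X$ has the required size.

For $i=2$ we have $w\sqrt D\le3n\kappa_2v$ and $9nw\le1/n$. Hence
\[\tau(\Gamma)\le\kappa_2v+3w^2\sqrt D\le\kappa_2v(1+9nw)\le\eps,\]
and Lemma~\ref{lem:errors}(1) applies.

For $i=1$ we have $w\le3n\kappa_1v/D_k$, $\kappa_1v\le1$ and $D_k^{1/2}\ge n^6$. Hence
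\begin{equation}\label{eq:small}
3w^2D_k^{3/2}\le27n^2\kappa_1v\,D_k^{-1/2}\le\kappa_1v/n.
\end{equation}
Let $F\in Q_X$ and $g:=\Gamma F$, so that $g\ge0$ and $\bar g=\bar F$. If $\phi$ is the profile of $g$ at $x$, then
\[F(x)=\phi(0)-\bar v\phi'(0)+\sum_{j\ge1}r_jg_j(x).\]
Write $\phi$ as in \eqref{eq:ML2}. By Lemma~\ref{lem:chris} and \eqref{eq:small},
\begin{align*}
\phi(0)-\bar v\phi'(0)&=p(1)^2+\bar vp(1)p'(1)-\bar vq(1)^2\ge-v^2p'(1)^2-vq(1)^2\\
&\ge-\max(w^2D_k,\ \kappa_1v)\,\bar g=-\kappa_1v\,\bar g.
\end{align*}
By \eqref{eq:comp} and \eqref{eq:sup},
\[\sum_j|g_j(x)|\le\sqrt D\,\|g\|\le\sqrt{D\,\|g\|_\infty\,\bar g}\le D_k^{3/2}\bar g.\]
Using \eqref{eq:small} again we obtain $F(x)\ge-(1+\frac1n)\kappa_1v\bar F=-\eps\bar F$. Lemma~\ref{lem:errors}(2) completes the proof.
\end{proof}

\section{Optimality of harmonic hierarchies}\label{sec:lower}

\subsection{Polyhedral hierarchies for moment problems}
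Let $\calM\subseteq R_{2k}^*$ be the convex hull of the evaluations at points of $S$. It consists of the moment functionals of probability measures. Let $A\subseteq P_{2k}$ be any polyhedral cone with $N$ facets and $\err_\gamma(A)\le\eps$. The form $1$ is interior to $A$, so we can write $A=\{L_1\ge0,\dots,L_N\ge0\}$ with $L_r(1)=1$. Then $\beta_A=\min_rL_r$, and the two conditions on $A$ become
\begin{equation}\label{eq:dual}
\calM\subseteq\Pi:=\operatorname{conv}(L_1,\dots,L_N),\qquad L_r(f)\ge f_{\min}-\eps\gamma(f)\ \text{ for all }r,f.
\end{equation}
For $\gamma_2$ the second condition says that $\Pi$ lies within Euclidean distance $\eps$ of $\calM$. For $\gamma_1$ it says that $\Pi\subseteq(1+\eps)\calM-\eps\sigma$. So Theorems~\ref{thm:main} and~\ref{thm:all} also give the least number of vertices of an outer approximation of the moment body.

The next Lemma extracts from an arbitrary cone an averaging kernel, encoded by a random variable $V$. The number of facets limits how concentrated this kernel can be.

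\begin{lemma}\label{lem:kernel}
Let $A\subseteq P_{2k}$ have $N$ facets and $\err_\gamma(A)\le\eps$. There is a random variable $V\in[0,1]$ such that $\Pr(V\le v)\le Nv^{(n-1)/2}$ for all $v\ge0$, and such that for every polynomial $\phi$ of degree at most $k$,
\[\EE\,\phi(V)\le\phi(0)+\eps\,\gamma(\phi^x).\]
If $\gamma=\gamma_1$, the last condition can be replaced by $(1+\eps)\,\EE\,\phi(V)=\phi(0)+\eps\bar\phi$.
\end{lemma}

\begin{proof}
By \eqref{eq:dual}, $-L_r$ is dominated by the sum of the sublinear functions $f\mapsto-f_{\min}$ and $\eps\gamma$. By the Hahn--Banach Theorem it is a sum of two linear functionals dominated by these functions separately. So there is a probability measure $\nu_r$ on $S$ with $\int f\,d\nu_r\le L_r(f)+\eps\gamma(f)$ for all $f$. For $\gamma_1$ we can instead choose $\nu_r$ with $(1+\eps)\int f\,d\nu_r=L_r(f)+\eps\bar f$.

Using a triangulation of $\Pi$, write the evaluation at $x$ as a convex combination $\sum_r\omega_r(x)L_r$ with measurable coefficients. Choose $x$ uniformly, then $r$ with probability $\omega_r(x)$, and then $y$ according to $\nu_r$. Put $V:=1-\langle x,y\rangle^2$. Since $\omega_r\le1$, \eqref{eq:cap} gives
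\[\Pr(V\le v)\le\sum_r\int\sigma\{x:1-\langle x,y\rangle^2\le v\}\,d\nu_r(y)\le Nv^{(n-1)/2}.\]
Given $x$, the expectation of $\phi(V)$ is $\sum_r\omega_r(x)\int\phi^xd\nu_r$, while $\sum_r\omega_r(x)L_r(\phi^x)=\phi(0)$. Both conclusions follow, since $\gamma(\phi^x)$ and the mean of $\phi^x$ do not depend on $x$.
\end{proof}

\subsection{Lower bounds on the number of facets}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:main} and~\ref{thm:all}]
Let $A$, $N$ and $V$ be as in Lemma~\ref{lem:kernel}.

\emph{General gauges.} Choose $f$ and $x$ attaining $\kappa_\gamma$, with $f(x)=f_{\min}=0$. The profile $\phi$ of $f$ at $x$ is nonnegative on $[0,1]$, with $\phi(0)=0$ and $\phi'(0)=\kappa_\gamma$. The form $\phi^x$ is an average of rotations of $f$, so $\gamma(\phi^x)\le1$. Add to $\phi$ a positive multiple of $v$, small enough that $\gamma(\phi^x)\le1+\frac1n$. Now $\phi>0$ on $(0,1]$ and $\phi'(0)>\kappa_\gamma$. So $\phi\ge\kappa_\gamma v_0$ on $[v_0,1]$ for all small $v_0$, and Lemma~\ref{lem:kernel} gives
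\[\kappa_\gamma v_0\big(1-Nv_0^{(n-1)/2}\big)\le(1+\tfrac1n)\eps.\]
For small $\eps$ we may take $v_0=(1+\frac1n)^2\eps/\kappa_\gamma$. This yields
\[N\ge\frac{(\kappa_\gamma/\eps)^{(n-1)/2}}{e(n+1)},\]
which is the claim once also $\eps\le\kappa_\gamma/n$.

\emph{The gauge $\gamma_1$.} Let $\eps>0$ be arbitrary. Define $v_0$ by $1/v_0=1+(1-\frac1n)\kappa_1/\eps$, and define $\phi$ by $\phi(1-t^2)=(1-t^2-v_0)q_*(t)^2$, with $q_*$ from Lemma~\ref{lem:chris}. Then $\phi\ge-v_0=\phi(0)$ on $[0,1]$, and $\phi\ge0$ on $[v_0,1]$. Since $v-v_0\le(1-v_0)v$ on $[0,1]$,
\[\eps\bar\phi\le\eps(1-v_0)/\kappa_1=(1-\tfrac1n)v_0.\]
Therefore
\[-(1+\eps)\,v_0\,Nv_0^{(n-1)/2}\le(1+\eps)\,\EE\,\phi(V)=\phi(0)+\eps\bar\phi\le-v_0/n.\]
As $(1-\frac1n)^{(n-1)/2}\ge\frac12$, we conclude that
\[N\ge\frac1{2n(1+\eps)}\Big(1+\frac{\kappa_1}{\eps}\Big)^{\frac{n-1}2}.\]
This proves the bound in Theorem~\ref{thm:main} for $\eps\le1$. Since $\kappa_1\le D^C$, it also proves the bound in Theorem~\ref{thm:all} for $\eps\le n\kappa_1$. For larger $\eps$ we have $(1+\kappa_1/\eps)^{(n-1)/2}\le\sqrt e$, and $N\ge1$ suffices.

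\emph{The gauge $\gamma_2$.} Use the polynomial $\phi_*$ of \eqref{eq:phistar}. If $b_kv_0\le\frac12$, then Lemma~\ref{lem:geg}(2) gives
\begin{equation}\label{eq:phibound}
\phi_*\ge\kappa_2^2v_0\big(1-b_kv_0-\tfrac1{n-1}\big)\quad\text{on }[v_0,1].
\end{equation}
So by Lemma~\ref{lem:kernel}, for any $\eps>0$,
\begin{equation}\label{eq:lower2}
\eps\ge\kappa_2v_0\big(1-b_kv_0-\tfrac1{n-1}\big)\big(1-Nv_0^{(n-1)/2}\big).
\end{equation}
Now let $\eps\le1$. Recall that $b_k/\kappa_2\le d_k^{-1/2}\le\sqrt2/n$, and note that $1+\kappa_2/\eps\le(1+\frac2n)\kappa_2/\eps$.

If $n\ge40$, take $v_0=(1+\frac{10}n)\eps/\kappa_2$. The first bracket in \eqref{eq:lower2} is then at least $1-\frac3n$, and $(1+\frac{10}n)(1-\frac3n)\ge1+\frac6n$. Hence $Nv_0^{(n-1)/2}\ge1/n$, which is the claim.

If $n<40$, take $v_0=8\eps/\kappa_2$. When $b_kv_0\le\frac14$, \eqref{eq:lower2} gives $Nv_0^{(n-1)/2}\ge\frac12$, which suffices. Otherwise $\sqrt{d_k}<32\eps\le32$. Then $n$, $k$ and $1/\eps$ are bounded by absolute constants, and $N\ge1$ suffices.
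\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:global}]
Let $h$ be the kernel, so that $\lambda_j=\int hG_{2j}\,d\sigma_n$, and let $m:=s+k+1$. The Gauss rule of $\sigma_n$ with $m$ nodes computes these integrals exactly. Multiplying its weights by $h$ gives a random variable $V=1-t^2$ with $\EE J_j(V)=\lambda_j$. By Lemma~\ref{lem:geg}(3), $V\ge v_1:=(\frac{n-2}{n-2+2m})^2$. Since $|\lambda_j|\le1$,
\[\EE\,\phi_*(V)=\sum_jd_jb_j(1-\lambda_j)\le\kappa_2\,\tau(\Gamma)\le\kappa_2\eps.\]
Let $n\ge40$ and $v_0=(1+\frac{10}n)\eps/\kappa_2$. As in the previous proof, \eqref{eq:phibound} gives $\phi_*>\kappa_2\eps$ on $[v_0,1]$. Hence $v_1<v_0$. Since $\kappa_2/\eps\ge n/2$, it follows that $m\ge(\frac12-o(1))\,n\sqrt{\kappa_2/\eps}$.

No nonzero form of degree $m-1$ vanishes on $X$, because the rule integrates its square exactly. So the number of distinct lines through points of $X$ is at least
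\[D_{m-1}\ge\frac{m^{n-1}}{(n-1)!}\ge\big(e/2-o(1)\big)^{n}\,(\kappa_2/\eps)^{(n-1)/2}.\]
Each line gives a facet of $Q_X$. Indeed, the nonnegative form $1-\langle z,\cdot\rangle^2$ vanishes only at $\pm z$, so evaluation at $z$ is not a nonnegative combination of evaluations on other lines. Now compare with Theorem~\ref{thm:main}.
\end{proof}

\subsection{Rates of convergence}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
(1) Let $C_0$ be the constant of Theorem~\ref{thm:main} and put $a:=n^{2C_0/(n-1)}$. This number is bounded by an absolute constant. If $s^2\ge2a\kappa_i$, then $\kappa_i/(s^2/a-1)\le1$ because $\kappa_i\ge1$, and Theorem~\ref{thm:main} gives
\[\frac{\kappa_i}{as^2-1}\le E_i(N)\le\frac{\kappa_i}{s^2/a-1}.\]
Both bounds are within a factor $a^2$ of $\kappa_i/(s^2-1)$.

(2) Implied constants may now depend on $k$. We have
\[\kappa_1\sim\frac{n^{k-1}}{(k-1)!},\qquad d_k\sim D\sim\frac{n^{2k}}{(2k)!},\qquad\kappa_2\sim k\sqrt D.\]
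Multiplying $N$ by $n^{O(1)}$ changes $s^{-2}$ by a factor $1+O(\log n/n)$. By hypothesis $\log n/n=o(1-s^{-2})$, so it changes $1-s^{-2}$ by a factor $1+o(1)$. It therefore changes both claimed expressions by a factor $1+o(1)$. For the second one, use $(1-u)^{-k}-1=u\sum_{j=1}^k(1-u)^{-j}$. The formula for $E_1$ now follows from Theorem~\ref{thm:all}.

To bound $E_2$ from above, put $\zeta:=(\frac{n-2}{n-2+4k})^2$, so that $1-\zeta$ has order $1/n$. By Lemma~\ref{lem:geg}(3), all zeros of $J_1,\dots,J_k$ lie in $[\zeta,1]$. Take $v=\zeta u$ with $0<u<1$. Factoring $J_j$ shows that $J_j\ge(1-u)^k$ on $[0,v]$. Hence $\tau(\Gamma_v)\le\sqrt D\,((1-u)^{-k}-1)$. By Theorem~\ref{thm:local} and Lemma~\ref{lem:errors}(1), this error is achieved with $n^{O(1)}u^{-(n-1)/2}$ facets.

To bound $E_2$ from below we may pass to a subsequence along which either $s\to\infty$ or $s$ is bounded. In the first case, \eqref{eq:lower2} with $v_0^{(n-1)/2}=1/(nN)$ gives $E_2(N)\ge(1-o(1))\,k\sqrt D\,s^{-2}$, as required.

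Suppose then that $s$ is bounded, and take a cone satisfying \eqref{eq:dual} for $\gamma_2$. Let $h_r\in H_{2k}$ represent the restriction of $L_r$ to $H_{2k}$. By \eqref{eq:dual} and \eqref{eq:comp}, $\|h_r\|\le\sqrt{d_k}+\eps$. Testing the inclusion $\calM\subseteq\Pi$ on the form $d_kG_{2k}(\langle x,\cdot\rangle)$ gives
\begin{equation}\label{eq:cover}
\max_rh_r(x)\ge d_k\qquad\text{for every }x\in S.
\end{equation}

We need a standard moment bound. Write a harmonic form of degree $2k$ as $h(x)=\langle T,x^{\otimes2k}\rangle$, with $T$ symmetric and traceless. Let $\xi$ be a standard Gaussian vector and let $p\ge1$ be an integer. By Wick's formula, $\EE h(\xi)^{2p}$ is a sum of complete contractions of $2p$ copies of $T$, one for each of the $\EE\xi_1^{4kp}$ pairings of the indices. A contraction vanishes if it pairs two indices of the same copy. Otherwise it is at most $\|T\|_F^{2p}$ in absolute value, because the copies can be multiplied in one at a time and the Frobenius norm is submultiplicative. Dividing by $\EE\|\xi\|^{4kp}$ gives
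\[\int h^{2p}d\sigma\le\|T\|_F^{2p}\int t^{4kp}d\sigma_n.\]
For $p=1$, Wick's formula reads $(2k)!\,\|T\|_F^2=\EE\|\xi\|^{4k}\,\|h\|^2$, so $\|T\|_F\sim\sqrt D\,\|h\|$.

The tensors of the forms $h_r/d_k$ thus have Frobenius norm at most some $\Theta=(1+o(1))(1+\eps/\sqrt D)$. The density of $\sigma_n$ is at most $\frac n2(1-t^2)^{(n-3)/2}$. The function $t^{4kp}(1-t^2)^{(n-3)/2}$ is largest at $t^2=y_p:=4kp/(4kp+n-3)$. By \eqref{eq:cover},
\[1\le\sum_r\int(h_r/d_k)^{2p}d\sigma\le nN(1-y_p)^{(n-3)/2}\,\big(\Theta\,y_p^k\big)^{2p}.\]
Choose the least $p$ with $nN(1-y_p)^{(n-3)/2}\le1$. Then $\Theta\ge y_p^{-k}$. Consecutive values of $y_p$ differ by $O(1/n)$, so $y_p\sim1-s^{-2}$. Therefore
\[1+\eps/\sqrt D\ge(1-o(1))(1-s^{-2})^{-k}.\]
Since $s$ is bounded, $(1-s^{-2})^{-k}$ is bounded away from $1$, and the claimed lower bound on $\eps$ follows.
\end{proof}

\end{document}
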